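# Matching the Honest Sensors: Memory and Conditional Time Lower Bounds in Community Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence limiting bounds the myopic impact of malicious sensors. We ask whether a reputation system can also match the pollution map that the honest sensors would produce alone. For the quadratic scoring rule, we construct known and correct Gaussian process models in which limited resources force linear regret. First, a center that stores at most $cn^2$ bits about $n$ sensors loses a constant per period for up to $T=2^{cn}$ periods. This bound is unconditional. It uses a signal-to-noise ratio of $O(n^2\sqrt T)$ and attackers who see the honest measurements. Second, under the sparse learning parity with noise assumption, polynomial-time centers lose a constant per period over any prescribed polynomial horizon. Here the noise level is fixed, the constant depends on the degree of the polynomial, and the attackers also see the trusted measurement. An approximation scheme for well-conditioned models shows that this dependence on the degree is necessary.

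**Keywords:** Reputation Systems; Community Sensing; Gaussian Processes; Lower Bounds

## 1. INTRODUCTION

A center that builds pollution maps from privately owned sensors would like to do as well as if it knew which owners were honest. Radanovic and Faltings [14] approach this goal with the Community Sensing Influence Limiter (CSIL), which keeps one reputation per sensor. They bound the damage done by a malicious sensor, and the information lost from an accurate one, independently of the sensing time $T$.

Their bounds concern *myopic* impact, the change in the map's score at the moment a report is fused. Strategies that spoil the value of other sensors' reports are excluded by assumption. Their experiments measure something stronger: regret against the Gaussian process (GP) map of the honest sensors, under the quadratic scoring rule. The average regret approaches zero for all four attacks they test.

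We show that no system of comparable cost can guarantee this for all GP models and attacks. The sensor data are sufficient, since exponential resources give regret $O(\sqrt{nT})$ in our examples. The obstacles are memory and time.

- **Memory (Theorem 1).** With precise sensors and $T\le 2^{cn}$, attackers who see the honest measurements force regret $T/100$ on every center with at most $cn^2$ bits of memory. This covers CSIL even with $cn$ bits per reputation.
- **Time (Theorem 2).** Assume that sparse learning parity with noise (LPN) is hard, and let attackers also see the trusted measurement. Then no polynomial-time center has regret $\mathrm{poly}(n)\,T^{1-a}$ for any $a>0$, even in well-conditioned models.
- **Approximation (Theorem 3).** In well-conditioned models, average regret $\varepsilon$ is attainable against all attacks with time and horizon $n^{O(\log(1/\varepsilon))}$. Under the assumption of Theorem 2, the exponent must grow as $\varepsilon\to0$.

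Our attacks do not use the order of reports or the center's state. They do use a covariance function constructed for the purpose.

## 2. PRELIMINARIES

### 2.1 Sensors and Pollution Model

There are $n$ crowd sensors and one trusted sensor. In each period the sensors are placed at known sites. A centered Gaussian field with known covariance is then drawn, independently of the placement and the past. The trusted sensor measures the field value $X_t$ at its site. Each crowd sensor measures the field at its own site, plus independent $\mathcal N(0,\lambda)$ noise.

A fixed unknown set of crowd sensors is *honest* and reports its measurements. The other sensors may collude and report anything. The center sees all reports, publishes a density $p_t$ for $X_t$, and then sees $X_t$. It need not obtain $p_t$ by accepting or discarding reports.

A family of models is *well-conditioned* if the covariance matrix of the $n+1$ measurements always has diagonal entries at most $v_{\max}$ and eigenvalues at least $\lambda_{\min}$, for two positive constants.

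### 2.2 Evaluating the Center

We use the score and benchmark of [14, Section 5]. Let
$$S(p,x)=p(x)-\tfrac12\|p\|_2^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,[S(q_t,X_t)-S(p_t,X_t)],$$
where $q_t$ is the GP posterior given the honest reports only. If $X$ has density $q\in L^2$, then every $p\in L^2$ satisfies
$$\mathbb E\,S(p,X)=\tfrac12\|q\|_2^2-\tfrac12\|p-q\|_2^2.\tag{1}$$
We write $\varphi$ for the standard normal density and $S^*=\frac12\|\varphi\|_2^2=1/(4\sqrt\pi)\approx0.141$.

Our lower bounds average over a random honest set, so for each center they hold for some fixed honest set.

### 2.3 Resources

A center has *$m$ bits of memory* if it carries one of $2^m$ states between periods. Within a period it knows $t$ and has unlimited computation and fresh randomness.

A center is *efficient* if it runs in randomized time $\mathrm{poly}(n,T)$. To make this meaningful for real data, it reads numbers clipped and rounded to a grid of polynomial size, and publishes a histogram on that grid. The GP maps of a well-conditioned model can be written in this form with inverse-polynomial error.

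## 3. RELATED WORK

The influence limiter and the restriction to myopic attacks are due to Resnick and Sami [16]. They also prove that manipulation resistance has an information cost [17], but that cost does not grow with $T$. For a model of pairwise interactions, Christiano [6] obtains sublinear regret against arbitrary manipulation in polynomial time, together with an $\Omega(\sqrt{nT})$ lower bound.

Computational barriers are known for online sparse regression [8] and, from sparse parities, for agnostic learning of halfspaces [7]. Those reductions may design the entire data distribution. Here the honest and trusted measurements must follow a public Gaussian law exactly, and the benchmark is their true posterior. Meeting this constraint is the main work of our proofs.

### 3.1 Unlimited Resources

PROPOSITION 1. *If the posterior variance of $X_t$ given any set of sensors is at least $1/3$, then a center with exponential resources achieves $\mathrm{Reg}_T=O(\sqrt{nT})$ against every attack.*

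PROOF. Run Hedge [9] on the $2^n$ posteriors, one for each set of sensors, and publish their weighted mixture. Their scores lie in $[-\frac12,1]$, one of them is $q_t$, and $S$ is concave in $p$. □

### 3.2 Learning Parities

A *parity sample of bias $\beta$* for a secret in $\{\pm1\}^k$ consists of a uniform subset of $[k]$ and a label. With probability $(1+\beta)/2$ the label is the product of the secret signs over the subset, and otherwise it is the opposite sign.

FACT 1. *There is $\alpha>0$ such that, for large $k$ and $0<\beta\le1$, every streaming algorithm that recovers a uniform secret with probability $0.99$ from at most $2^{\alpha k}$ samples of bias $\beta$ uses at least $\alpha k^2/\beta^2$ bits of memory.*

The case $\beta=1$ is due to Raz [15], and it is all that Theorem 1(i) needs. The general case is due to Sherstov and Storozhenko [18], who improve the bound $\Omega(k^2/\beta)$ of [10].

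Theorem 2 uses the following standard assumption (see [1, 3]).

ASSUMPTION 1. *(Sparse LPN) For every $C$ there is $k$ such that the following holds for every constant $\zeta\in(0,\frac12)$. Draw a uniform secret in $\{\pm1\}^N$ and $N^C$ uniform $k$-subsets of $[N]$. Label each subset by its parity, flipped independently with probability $\zeta$. Polynomial-size circuits distinguish these samples from uniformly labeled ones with advantage $o(1)$.*

## 4. THE CHAIN MODEL

Fix $k\ge2$, $\theta\in(0,1)$ and $v\ge\max\{2,1/(1-\theta^2)\}$. Set the noise variance to $\lambda=(1-\theta^2)/4$. The sites are $(j,\sigma)$ for $j\in[k]$ and $\sigma=\pm1$, the trusted site, and a *depot* where the field is zero.

The field at $(j,\sigma)$ is $P_j+\sigma M_j$. The variable $M_1$ has variance $\frac12-\lambda$. The pairs $(P_{j-1},M_j)$ for $2\le j\le k$, and the pair $(P_k,X)$, have the respective covariance matrices
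$$\begin{pmatrix}v-\frac12&-\theta v\\-\theta v&\theta^2v+\frac12-\lambda\end{pmatrix},\qquad\begin{pmatrix}v-\frac12&v\\v&v+1\end{pmatrix}.$$
All these blocks are independent. The determinants are $v\lambda-\frac14+\frac\lambda2>0$ and $\frac{v-1}2>0$, so the field exists.

The variance of $X$ given the field at all other sites is $\frac{v-1}{2v-1}\ge\frac13$, so Proposition 1 applies. For fixed $\theta$ and $v$, the models are well-conditioned uniformly in $k$.

There are $n=2kr$ sensors $(j,i,\sigma)$, with $i\in[r]$. A secret $h\in\{\pm1\}^{k\times r}$ makes $(j,i,\sigma)$ honest exactly when $\sigma=h_{j,i}$. In each period, a uniform $a\in[r]^k$ sends the sensors $(j,a_j,\pm1)$ to the sites $(j,\pm1)$. All other sensors stay at the depot and report truthfully. Thus the honest sensor at level $j$ occupies the site $(j,s_j)$, where $s_j=h_{j,a_j}$. We write $\chi(s)=\prod_js_j$.

Let $z=(y,x)\in\mathbb R^{2k+1}$ list the chain reports and the trusted measurement. Let $J_s$ be the set of its $k+1$ coordinates $y_{1,s_1},\dots,y_{k,s_k},x$. Define the linear map $L_sz=(g,\nu)\in\mathbb R^k\times\mathbb R$ by
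$$g_0=0,\qquad g_j=y_{j,s_j}+\theta s_jg_{j-1},\qquad\nu=x-g_k.$$
It depends only on the coordinates $J_s$, and on them it is a volume-preserving bijection.

LEMMA 1. *Under any attack, given $s$, the vector $L_sz$ has law $\Gamma=\mathcal N(0,vI_k)\otimes\mathcal N(0,1)$. The honest map is $\varphi(\cdot-g_k)$, with expected score $S^*$.*

PROOF. The honest reports have variance $v$ at level $1$ and $(1+\theta^2)v$ at the other levels, and $x$ has variance $v+1$. The only nonzero covariances are $-\theta s_jv$ between levels $j-1$ and $j$, and $v$ between level $k$ and $x$. The variables $g_j-\theta s_jg_{j-1}$ and $g_k+\nu$ have the same covariances under $\Gamma$. Depot reports are independent of all of these. □

Both attacks start from reports on which all choices of $s$ agree, and then disturb the first level. Define $A(g,\nu)=(y,x)$ by
$$y_{j,\sigma}=g_j-\theta\sigma g_{j-1},\qquad x=g_k+\nu.$$
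Put $\gamma=\theta^{k-1}$. For $b=\pm1$, let $e_b$ have coordinates $y_{1,\sigma}=\sigma$ and $x=b\gamma$, and zeros elsewhere. Let $u_s\in\mathbb R^k$ have entries $\theta^{j-1}s_1\cdots s_j$. Induction on $j$ gives
$$L_sA=\mathrm{id}\quad\text{for every }s,\qquad L_se_{\chi(s)}=(u_s,0).\tag{2}$$
The last entry of $u_s$ is $\gamma\chi(s)$. A disagreement at level $1$ therefore moves the honest map in a direction given by a parity of the secret.

### 4.1 Limited Memory

We first convert Fact 1 from recovery to prediction.

LEMMA 2. *Let $k$ be large, $m,T\le2^{\alpha k/8}$ and $\beta^2=\min\{1,\alpha k^2/(2m)\}$. After fewer than $T$ samples of bias $\beta$, an $m$-bit algorithm predicts the parity of a fresh uniform subset with probability less than $0.6$.*

PROOF. Suppose otherwise. For each final state, regard the mean guess as a function from subsets to $[-1,1]$. Its Fourier coefficient at the secret has expectation at least $0.2$. Output each candidate secret with probability equal to its squared coefficient, which Parseval's identity permits. This recovers the secret with probability at least $0.04$.

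Repeat this $200$ times, each time masking the secret by fresh uniform signs and adjusting the labels accordingly. Then select the candidate that best fits $O(\beta^{-2})$ further samples. The procedure succeeds with probability $0.99$ and uses at most $2^{\alpha k}$ samples. It needs $m+O(k)<\alpha k^2/\beta^2$ bits, contradicting Fact 1. □

THEOREM 1. *(Memory Lower Bound) There is $c>0$ with the following property. Let $n=4k$ be large and $2\le T\le2^{cn}$. Take the chain model with $r=2$, $\theta=1-1/k$ and $v=80k\sqrt T$. Attackers who see the current honest measurements, but not $X_t$, can force every center with $m$ bits of memory to have:*

*(i) $\mathrm{Reg}_T\ge T/100$, if $m\le cn^2$;*

*(ii) $\mathrm{Reg}_T=\Omega\big(Tn^2/(m\ln T)\big)$, if $cn^2<m\le2^{cn}$.*

PROOF. Take $c=\alpha/32$ and $\beta$ as in Lemma 2. In case (i) we have $\beta=1$, and we set $\delta=1$. In case (ii) we set $\delta=\beta/(1+\sqrt{2\ln(20T)})$. It suffices to prove $\mathrm{Reg}_T\ge\delta^2T/100$.

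Let $h_{j,1}=1$ and let the signs $h_{j,2}$ be uniform. Then $\chi(s)$ is their parity over the uniform subset $\{j:a_j=2\}$.

*The attack.* Put $\tau=\delta/\gamma\le e$. In an *ideal* period, draw independently $U\sim\mathcal N(0,vI_k)$, $\nu\sim\mathcal N(0,1)$ and a uniform $\xi\in\{\pm\tau\}$, and set
$$z=A(U,\nu)+\xi e_{\chi(s)}.\tag{3}$$
By (2), $L_sz=(g,\nu)$ with $g=U+\xi u_s$.

In a *real* period, the attackers compute $g$ from the honest measurements. They draw $\xi$ from its ideal conditional law given $g$, put $U=g-\xi u_s$, and report their coordinates of (3). These coordinates do not involve $\nu$. By (2), the coordinates $J_s$ of (3) are the actual measurements.

The two processes differ only in the law of $g$. Let $\kappa=\tau^2\|u_s\|^2/v\le1/(10\sqrt T)$. The ideal law has density $e^{-\kappa/2}\cosh(\tau\langle u_s,g\rangle/v)$ relative to the real one, and the second moment of this density is $\cosh\kappa$. The relative entropy per period is thus at most $\ln\cosh\kappa\le\kappa^2/2$. By Pinsker's inequality, the two $T$-period processes are within total variation $1/20$.

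*Simulation.* We generate an ideal period from one parity sample. The subset gives the placement. The vector $y$ depends only on $(U,\xi)$, and the depot reports are pure noise. It remains to generate
$$\operatorname{sgn}(\xi)(x-U_k)\sim\mathcal N(\chi(s)\delta,1).$$
If $\beta=1$, the label is $\chi(s)$ and this is immediate.

Otherwise we convert a noisy bit into a Gaussian, in the spirit of [5]. The absolute value $\omega$ of the required variable has a law that does not depend on $\chi(s)$. Given $\omega$, its sign has mean $\chi(s)\tanh(\delta\omega)$. Draw $\omega$, and obtain the sign by multiplying the label by an independent sign of mean $\min\{1,\tanh(\delta\omega)/\beta\}$. This is exact unless $\delta\omega>\beta$, which has probability at most $1/(20T)$. Hence the simulation is within total variation $1/10$ of the real process.

*Regret.* The reports determine $U$ and $\xi$, and the honest map is $\varphi(\cdot-U_k-\chi(s)\gamma\xi)$. Guess $\chi(s)$ according to which of the two possible honest maps is nearer to $p_t$ in $L^2$. In the simulation, this guess uses only the center's state, the fresh subset and independent randomness. By Lemma 2 it is wrong with probability at least $0.4$. In the real process it is therefore wrong with probability at least $0.3$.

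The two maps have squared distance $(1-e^{-\delta^2})/\sqrt\pi$. A wrong guess makes $\|p_t-q_t\|_2^2$ at least a quarter of this. In the real process, $X_t$ has density $q_t$ given the secret, the past and all reports. By (1), the expected regret in each period is at least
$$0.3\cdot\frac{1-e^{-\delta^2}}{8\sqrt\pi}\ge\frac{\delta^2}{100}.\qquad□$$

Theorem 1 is consistent with the theorems of [14]. The myopic damage of each attacker under CSIL remains bounded while the regret grows linearly.

### 4.2 Limited Time

The previous attack hides its disturbance in a field of large variance. With a fixed signal-to-noise ratio, the discrepancy between the real and ideal processes becomes detectable.

We now remove the discrepancy exactly, by adding rare periods with widely scattered reports. The center may do better than the honest map in those periods, but its gain is limited by how rarely they occur. Below, a linear map applied to a measure denotes the image measure.

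LEMMA 3. *Fix $k$, and let $\theta=\frac12$ and $v=2$. There are $\varepsilon>0$, $\zeta\in(0,\frac12)$ and probability laws $Q_{+1},Q_{-1}$ for $z=(y,x)$ such that:*

*(a) $L_sQ_b=\Gamma$ whenever $\chi(s)=b$;*

*(b) $(1-\zeta)Q_b\ge\zeta Q_{-b}$;*

*(c) under $Q_b$, the conditional density of $x$ given $y$ is at most $1$;*

*(d) under $\frac12(Q_{+1}+Q_{-1})$, every rule $y\mapsto p_y\in L^2$ has expected score at most $S^*-\varepsilon$.*

PROOF. Let $R\ge1/\gamma$ be a large parameter. Constants in $O(\cdot)$ depend only on $k$.

*Step 1: a nearly invisible disturbance.* Fix a smooth probability density $f$ supported in $[-1,1]^k$. Draw independently $U$ with density $f_R(g)=R^{-k}f(g/R)$, a uniform $\nu\in[-1,1]$, and a uniform $\xi\in\{\pm1/\gamma\}$. Let $B_0$ be the law of $A(U,\nu)$, and let $B_b$ be the law of $A(U,\nu)+\xi e_b$. These laws are supported in the cube $[-3R,3R]^{2k+1}$. Set
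$$\zeta=R^{-2},\qquad D_b=(1-\zeta)B_b+\zeta B_{-b},\qquad W_b=D_b-B_0.$$

Suppose $\chi(s)=b$. By (2) and Taylor's theorem, $L_s(B_b-B_0)$ has density
$$\tfrac14\big[f_R(g-u_s/\gamma)+f_R(g+u_s/\gamma)-2f_R(g)\big]\mathbf 1_{|\nu|\le1}=O(R^{-k-2}).$$
Both $L_sB_b$ and $L_sB_{-b}$ have density $O(R^{-k})$, so $L_sW_b$ also has density $O(R^{-k-2})$. Consequently, the marginal of $W_b$ on $J_s$ has density $O(1/R)$ relative to the uniform *probability* measure on $[-3R,3R]^{k+1}$.

*Step 2: a signed correction.* Let $\mathcal I_b$ consist of all subsets of the sets $J_s$ with $\chi(s)=b$. For $I\in\mathcal I_b$, let $w_I$ be the density of the $I$-marginal of $W_b$ relative to the uniform probability measure. Then $w_I=O(1/R)$ and $w_\emptyset=0$. Following the Hoeffding decomposition [11], define
$$F_b=\sum_{I\in\mathcal I_b}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,w_{I'}=O(1/R).$$
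The inner sum depends only on the coordinates in $I$, and it averages to zero in each of them. Averaging $F_b$ over the coordinates outside $J_s$ therefore leaves only the terms with $I\subseteq J_s$. By Möbius inversion, these sum to $w_{J_s}$.

Let $\Upsilon$ be the uniform law on the cube. We have shown that
$$L_s(F_b\Upsilon)=L_sW_b\quad\text{whenever }\chi(s)=b.\tag{4}$$

*Step 3: making the correction positive.* Let $K$ be the covariance matrix of $y$ when all sensors are truthful. It is positive definite because of the noise. Choose $C_0=O(1)$ so that the ellipsoid $y^\top K^{-1}y\le C_0R^2$ contains $[-3R,3R]^{2k}$. Under a law $\Psi$, let $y$ be uniform on this ellipsoid and let $x$ be independently uniform on $[-3R,3R]$. Then $\Upsilon\le O(1)\Psi$.

The law $L_s\Psi$ does not depend on $s$. Indeed, $y=K^{1/2}y'$ with $y'$ uniform on a ball. By Lemma 1, the matrix taking $y'$ to $g$ has orthogonal rows of length $\sqrt v$ for every $s$.

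Choose $\eta=O(1/R)$ with $|F_b|\Upsilon\le\eta\Psi/2$ for both $b$, and put $V_b=\eta\Psi-F_b\Upsilon$. This measure has mass $\eta$ and satisfies
$$\tfrac12\eta\Psi\le V_b\le\tfrac32\eta\Psi.\tag{5}$$
Now fix $R$ so that $\eta\le0.1$ and $\zeta\le\frac14$. By (4), whenever $\chi(s)=b$,
$$L_s(D_b+V_b)=L_sB_0+\eta L_s\Psi=:\mu.$$
The measure $\mu$ depends on neither $s$ nor $b$. It has bounded density and compact support, so $\kappa\mu\le\Gamma/2$ for all small $\kappa>0$. Define
$$Q_b=\kappa D_b+\kappa V_b+A(\Gamma-\kappa\mu).\tag{6}$$

*Step 4: verification.* The measure $Q_b$ is positive. Property (a) follows from $L_sA=\mathrm{id}$, and it shows that $Q_b$ has mass one.

Property (b) holds for each term of (6). For the first, $(1-\zeta)D_b-\zeta D_{-b}=(1-2\zeta)B_b$. For the second, use (5) and $\zeta\le\frac14$. The third term does not depend on $b$.

In the three terms, the conditional density of $x$ given $y$ is at most $\frac12$, $\frac1{2R}$ and $2\varphi(0)$, respectively. This proves (c).

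For (d), note that $S^*$ is the integral of $\ell=\varphi(\nu)-S^*$ against
$$\Gamma=\kappa L_sB_0+\kappa\eta L_s\Psi+(\Gamma-\kappa\mu).$$
We compare these three parts with the three terms of (6), averaged over $b$.

- The first part has mass $\kappa$. Given $y$, the variable $x-U_k$ is uniform on $[-2,2]$, so by (1) any rule scores at most $\frac18$. The mean of $\ell$ is $\frac12\int_{-1}^1\varphi-S^*>0.2$.
- The second part has mass $\kappa\eta$. Any rule scores at most $\frac14$, while $\ell\ge-0.15$.
- In the third part, $y$ determines $g$. Let $\Gamma_0$ and $\mu_0$ be the marginal densities of $g$ under $\Gamma$ and $\mu$. The conditional density of $\nu$ differs from $\varphi$ by
$$\kappa\,\frac{\mu_0(g)\varphi-\mu(g,\cdot)}{\Gamma_0(g)-\kappa\mu_0(g)}.$$
By (1) and $\kappa\mu_0\le\Gamma_0/2$, the integrated score of any rule exceeds the integral of $\ell$ by at most
$$\kappa^2\int\frac{\|\mu_0(g)\varphi-\mu(g,\cdot)\|_2^2}{\Gamma_0(g)}\,dg=:C_1\kappa^2.$$
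The constant $C_1$ is finite because $\mu$ is bounded and compactly supported.

Every rule therefore falls short of $S^*$ by at least $\varepsilon=\kappa(0.075-0.4\eta)-C_1\kappa^2$, which is positive for small $\kappa$. □

Steps 2 and 3 are a continuous relative of the repair of almost $k$-wise independent distributions [2]. Their effect is that all $2^{k-1}$ choices of $s$ with the correct parity look perfectly honest. The data reveal only that parity, and the center needs it to match the honest map.

THEOREM 2. *(Time Lower Bound) Suppose Assumption 1 holds. For every $C$ there are $k$ and $\varepsilon>0$ with the following property. Take the chain model with $\theta=\frac12$, $v=2$ and $n=2kr\to\infty$. Attackers who see the current honest measurements and $X_t$ can force every efficient center to have*
$$\mathrm{Reg}_T\ge(\varepsilon-o(1))\,T\qquad\text{for all }T\le n^C.$$
*In particular, no efficient center guarantees regret $\mathrm{poly}(n)\,T^{1-a}$ on these models for any constant $a>0$.*

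PROOF. Take $k$ from Assumption 1 for the exponent $C+1$, and apply Lemma 3. Let $h$ be uniform. The attackers draw their chain reports from the conditional law of $Q_{\chi(s)}$ given the coordinates $J_s$. By Lemma 1 and (a), $z$ then has law exactly $Q_{\chi(s)}$.

By (b), the measures
$$Q'_b=\frac{(1-\zeta)Q_b-\zeta Q_{-b}}{1-2\zeta}$$
are probability laws. They satisfy $Q_b=(1-\zeta)Q'_b+\zeta Q'_{-b}$.

We build a distinguisher for $N^{C+1}$ samples on $N=kr$ variables, arranged in $k$ rows. Keep the samples that have one variable in each row. With probability $1-o(1)$, at least $n^C$ remain, and each specifies a uniform placement.

For a sample with label $b$, draw $z\sim Q'_b$ and the depot reports, and run one period of the center. Only rounded values are needed. Since $k$ is constant, the rounded $z$ takes polynomially many values, so a polynomial-size circuit can sample it with error $o(1/T)$.

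Finally, choose a uniform $t\le T$, put $\bar p_t=\min\{p_t,1\}$, and accept with probability $(1+S(\bar p_t,X_t))/2$. This is a valid probability because the score lies in $[-\frac12,1]$.

If the labels are noisy parities, we have simulated the attack. By (c) and (1), truncating $p_t$ does not lower its expected score, so the mean truncated score is at least $S^*-\mathrm{Reg}_T/T$.

If the labels are uniform, each $z$ has law $\frac12(Q_{+1}+Q_{-1})$, independently of the placement and the past. By (d), the mean truncated score is at most $S^*-\varepsilon$.

The advantage is thus at least $(\varepsilon-\mathrm{Reg}_T/T)/2-o(1)$, and by assumption it is $o(1)$. For the last claim, a bound $n^{d}T^{1-a}$ fails at $T=n^C$ once $C>d/a$. □

Half of the sensors are malicious in both theorems. Adding honest sensors at the depot reduces this share to any positive constant and changes only the constants. An honest majority therefore does not remove either obstacle.

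## 5. AN APPROXIMATION SCHEME

The loss $\varepsilon$ in Theorem 2 shrinks as $C$ grows. We show that this is unavoidable. The proof combines polynomial regression [12], minimax fusion under unknown correlations [13], and the exclusion of conflicting pairs used in dispute control [4].

THEOREM 3. *(Approximation) Fix a well-conditioned family of models and $\varepsilon\in(0,\frac12)$. For large $n$, there is a center that uses time and memory $n^{O(\log(1/\varepsilon))}$ per period and, against every attack and for every $T$, has*
$$\mathrm{Reg}_T\le\varepsilon T+n^{O(\log(1/\varepsilon))}.$$
*The constants in the exponents depend only on $v_{\max}$ and $\lambda_{\min}$.*

PROOF. By restarting, it suffices to obtain regret $\varepsilon T$ for one horizon $T=n^{O(\log(1/\varepsilon))}$, using maps bounded in terms of $\varepsilon$.

*Reduction to bins.* The honest map is Gaussian with variance in $[\lambda_{\min},v_{\max}]$. Divide a centered interval of length $L$ into bins of width $w$. Let $I_i$ indicate that $X$ falls in bin $i$, and let $\pi_i$ be the honest posterior probability of that bin. For suitable $L,1/w\le\mathrm{poly}(1/\varepsilon)$, equation (1) shows that the histogram with masses $\pi_i$ loses at most $\varepsilon/3$ in expected score.

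A histogram with masses $f_i$ scores $\frac1{2w}\sum_i[I_i-(I_i-f_i)^2]$. Euclidean projection onto $\{f\ge0,\sum_if_i\le1\}$ does not lower this score. Spreading any leftover mass over an outside interval of length at least $3/\varepsilon$ costs at most $\varepsilon/6$. It is therefore enough to predict each indicator $I$ with average squared error at most $\varepsilon'=\varepsilon w^2/L$ above that of its $\pi$.

*Polynomial approximation.* The honest posterior mean and $X$ are jointly Gaussian, with squared correlation $\rho^2\le1-\lambda_{\min}/v_{\max}$. By Mehler's formula, truncating the Hermite expansion of $\pi$ at degree $d$ has mean square error at most $\rho^{2d}$. This is at most $\varepsilon'/2$ for some $d=O(\log(1/\varepsilon))$.

The truncation is a polynomial in the posterior mean, with coefficients bounded independently of $n$. The weights of that mean have squared norm at most $v_{\max}/\lambda_{\min}$. Hence, as a polynomial in the honest reports, the truncation has a coefficient vector $c$ with $1+\|c\|^2\le n$ for large $n$.

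*The predictor.* Clip the reports to $[-n,n]$ and round them to multiples of $1/T$. Let $\Phi_0=I$, and let $\Phi_1,\dots,\Phi_D$ be the monomials of degree at most $d$ in the reports. Let $\Sigma_t$ be the second-moment matrix that $\Phi$ would have if all reports were exact and truthful. It is determined by the placement.

The center maintains a set of *cut* pairs of indices, initially empty. It chooses $\Lambda_t$ to minimize $\langle\Lambda,\Sigma_t\rangle$ subject to
$$\Lambda\succeq0,\qquad\Lambda_{00}=1,\qquad\operatorname{tr}\Lambda\le n,\qquad\Lambda_{ij}=0\ \text{ for cut pairs}.$$
It predicts $f=-\sum_{j\ge1}\Lambda_{t,0j}\Phi_j$. Computing the moments and a feasible solution to accuracy $1/T$ takes time $\mathrm{poly}(n^d,T)$, and the resulting error is absorbed below. The Cauchy–Schwarz inequality for $\Lambda_t$ gives
$$(I-f)^2\le\Phi^\top\Lambda_t\Phi=\langle\Lambda_t,\Sigma_t\rangle+\sum_{i,j}\Lambda_{t,ij}(\Phi_i\Phi_j-\Sigma_{t,ij}).\tag{7}$$
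Each pair $(i,j)$ has an account that accumulates its term of (7). The increments are bounded by some $W=n^{O(d)}$. A pair other than $(0,0)$ is cut once its account exceeds $nW\sqrt T$.

*Analysis.* Consider a pair that involves no malicious report. Its increments have conditional mean zero, up to a clipping and rounding error of $n^{O(d)}/T$. By Azuma's inequality and a union bound, no such account exceeds the threshold, except with probability $e^{-\Omega(n^2)}$. All losses are polynomially bounded, so this event contributes $o(1)$.

Outside that event, the matrix $(1,-c)(1,-c)^\top$ is feasible in every period. Thus $\langle\Lambda_t,\Sigma_t\rangle$ exceeds the mean squared error of $\pi$ by at most $\varepsilon'/2$. Moreover, every account ends below $(n+1)W\sqrt T$, since cut accounts stop changing. Summing (7) bounds the expected excess squared error by $\varepsilon'T/2+n^{O(d)}\sqrt T$. This is at most $\varepsilon'T$ for a suitable $T=n^{O(d)}$. □

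## 6. CONCLUSION

We have studied how far the myopic guarantees of influence limiting extend to regret against the honest map. With precise sensors and attackers who see the honest measurements, subquadratic memory forces linear regret. In well-conditioned models, every fixed accuracy is attainable in polynomial time and with polynomially many periods. Under sparse LPN, and against attackers who also see the trusted measurement, no single exponent serves all accuracies.

Our proofs leave three questions open. The first is the exact growth of that exponent. The second is whether the lower bounds hold for standard stationary kernels in the plane. The third is what rate efficient centers can achieve at fixed noise when attackers have only a noisy view of the trusted measurement.

## REFERENCES

[1] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[2] N. Alon, O. Goldreich, and Y. Mansour. Almost k-wise independence versus k-wise independence. *Information Processing Letters*, 88(3), 2003.

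[3] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

[4] Z. Beerliová-Trubíniová and M. Hirt. Efficient multi-party computation with dispute control. In *TCC*, 2006.

[5] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

[6] P. Christiano. Provably manipulation-resistant reputation systems. In *COLT*, 2016.

[7] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

[8] D. Foster, S. Kale, and H. Karloff. Online sparse linear regression. In *COLT*, 2016.

[9] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

[10] S. Garg, P. K. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.

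[11] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

[12] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. In *FOCS*, 2005.

[13] S. Leonardos and K. Daniilidis. A game-theoretic approach to robust fusion and Kalman filtering under unknown correlations. arXiv:1610.01045.

[14] G. Radanovic and B. Faltings. Limiting the influence of low quality information in community sensing. In *AAMAS*, 2016.

[15] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

[16] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *RecSys*, 2007.

[17] P. Resnick and R. Sami. The information cost of manipulation-resistance in recommender systems. In *RecSys*, 2008.

[18] A. A. Sherstov and A. A. Storozhenko. An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
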